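\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bCC}{\beta_{\mathrm{CC}}}
\newcommand{\bOL}{\beta_{\mathrm{OL}}}
\newcommand{\RSN}{R_{\mathrm{SN}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}
\title{The Closed-Loop Error Exponent for Energy-Constrained Detection of Phase-Shift Keying Coherent States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lo and Bloch found the best open-loop error exponent of a displacement receiver for phase-shift keying (PSK) coherent states with dark counts, under limits on the peak amplitude and the expected energy of the displacement. We determine the best exponent over all causal feedback policies in the same model, for every finite constellation, positive dark count rate and pair of positive limits. It is the value of a deterministic control problem, which reduces to a one-dimensional integral for two states. Feedback strictly increases the exponent whenever the energy limit lowers the open-loop exponent, even for two states. For $M$ equally spaced phases, a peak limit at least equal to the signal amplitude, and signal-to-noise ratio $\RSN\to\infty$, the exponent is asymptotic to $\min\{12\rho\log\RSN/(M^2-1),\,4\sin^2(\pi/M)\}$, where $\rho$ is the ratio of displacement energy to signal energy. The open-loop exponent never exceeds $4\rho$.
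\end{abstract}

\section{Introduction}

Nonorthogonal quantum states cannot be told apart without error, and the smallest error probability is given by the Helstrom limit~\cite{helstrom}. For coherent states of light, practical receivers displace the incoming field and count photons. Kennedy's receiver~\cite{kennedy} uses a fixed displacement. Dolinar's receiver~\cite{dolinar} updates the displacement as photons arrive, and meets the Helstrom limit for two states. For larger constellations, nulling the candidates one after another attains the Helstrom exponent when the detector is ideal~\cite{bondurant,nair}.

Lo and Bloch~\cite{lobloch} added three practical restrictions: dark counts, a peak limit on the displacement, and a limit on its expected energy. They cast the problem as active hypothesis testing~\cite{nitinawarat,naghshvar}, with the causal policies as the admissible receivers. Their main theorem gives the optimal exponent among \emph{open-loop} policies, which ignore the counts until the final decision. They left the causal exponent open.

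Causal exponents are now understood when actions have no cost. Feedback then gives no gain for two hypotheses~\cite{hayashi,nitinawarat}. For more hypotheses, with finite action and observation alphabets, Komiyama, Tsuchiya and Honda~\cite{komiyama} obtained the exponent as a limit of batched problems. Vijayan~\cite{vijayan} identified this limit with the value of a differential game. Expected costs have been treated for sequential tests, which have no deadline~\cite{hsuwang}. Lalitha and Javidi~\cite{lalitha} showed that tests which rarely run past their nominal length can reach sequential exponents, and schemes that spend energy on rare events are familiar in feedback communication~\cite{klw}. Recent work on optical feedback~\cite{wangliu} concerns the information extracted from weak pulses. To our knowledge, none of these results gives the exponent when a deadline and an expected cost constraint are both present.

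The two constraints interact. The energy is determined by typical count records, on which weak displacements may be the most economical. The error probability is determined by rare records, which can look typical for a long time before they turn ambiguous. A receiver that saves energy by proceeding slowly may then have too little time left to recover. We show that this is the only obstruction. The contributions are: 1) a characterization of the causal exponent for all constellations and all positive parameter values, with an explicit rate of convergence in the photon number, the number of slices and the control resolution; 2) an explicit solution for two states; 3) a proof that feedback strictly helps whenever the energy limit lowers the open-loop exponent, and a closed-form law at high signal-to-noise ratio (SNR) when the peak limit permits nulling. The game without costs, which we use as a building block, is the Poisson version of the one in~\cite{komiyama,vijayan}. What is new is the exact treatment of the energy constraint.

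Section~\ref{sec:not} fixes notation and Section~\ref{sec:prob} describes the model. Section~\ref{sec:res} states the results and evaluates them for binary PSK (BPSK). The proofs are in Appendices~\ref{app:thm}--\ref{app:gen}.

\section{Notations}\label{sec:not}

Logarithms are natural. $\Poi(\lambda)$ is the Poisson law of mean $\lambda$, and $\Poi(y;\lambda)$ is its mass at $y$. Inequalities between vectors, and the positive part $x^+$, are taken coordinatewise. For $q,\lambda,\lambda'>0$ and $s\in[0,1]$, the relative entropy and the Chernoff $s$-divergence between Poisson laws are
\[
d(q\|\lambda)=q\log\frac q\lambda-q+\lambda,\qquad
C_s(\lambda\|\lambda')=s\lambda+(1-s)\lambda'-\lambda^s\lambda'^{\,1-s}.
\]
The first is convex in $q$ and is at most $(q-\lambda)^2/\lambda$. The second is concave in $s$ and vanishes at $s=0,1$. Direct expansion gives
\begin{equation}\label{eq:tilt}
s\,d(q\|\lambda)+(1-s)\,d(q\|\lambda')=C_s(\lambda\|\lambda')+d(q\|\lambda^s\lambda'^{\,1-s}).
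\end{equation}
For a vector $x$, let $g(x)=\min_{\ell\ne m}\max\{x_\ell,x_m\}$ be its second smallest coordinate.

\section{Problem setting}\label{sec:prob}

The model is that of~\cite{lobloch}. Let $\calM=\{0,\dots,M-1\}$ with $M\ge2$, and let $\omega_m=e^{i\phi_m}$, $m\in\calM$, be distinct points with minimum distance $\dmin$. One of the coherent states $|\alpha\omega_m\rangle$ is sent, each with probability $1/M$. Its mean photon number is $n=\alpha^2$, and the mean number of dark counts during the pulse is $nr$, where $r=1/\RSN>0$. The peak displacement is at most $\alpha R$ and the expected displacement energy is at most $\alpha^2\rho$. The parameters $R>0$ and $\rho>0$ are called $R_{\mathrm{CA}}$ and $R_{\mathrm{CE}}$ in~\cite{lobloch}.

The pulse is cut into $N$ equal slices. In slice $j$ the receiver applies the displacement $\alpha V_j$, where $V_j$ belongs to the grid
\[
\calV_K=\{R(a/K)e^{2\pi ib/K}:0\le a\le K,\ 0\le b<K\}\subset\calD=\{v\in\mathbb C:|v|\le R\},
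\]
with $a,b$ integers. Under hypothesis $m$, given the past and $V_j=v$, the count $Y_j$ has law $\Poi(n\Lambda_m(v)/N)$, where
\[
\Lambda_m(v)=|v+\omega_m|^2+r\ \in\ I=[r,\lambda_+],\qquad \lambda_+=(R+1)^2+r.
\]
A causal policy draws $V_j$ from a kernel that may depend on all earlier displacements and counts. It is admissible if
\begin{equation}\label{eq:energy}
\bbE_m\Big[\frac1N\sum_{j=1}^N|V_j|^2\Big]\le\rho\qquad\text{for every }m\in\calM.
\end{equation}
Let $P^\star_{\mathrm e}(\alpha,N,K)$ be the infimum of the Bayesian error probability over admissible causal policies and decision rules. The causal exponent is
\[
\bCC(\rho)=-\liminf_{K,N\to\infty}\ \liminf_{\alpha\to\infty}\ \alpha^{-2}\log P^\star_{\mathrm e}(\alpha,N,K).
\]
Write $C^{\ell m}_s(v)=C_s(\Lambda_\ell(v)\|\Lambda_m(v))$. By~\cite[Theorem IV.1]{lobloch}, the same quantity for open-loop policies is
\begin{equation}\label{eq:OL}
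\bOL(\rho)=\sup_{Q:\ \bbE_Q|V|^2\le\rho}\ \min_{\ell\ne m}\ \max_{s\in[0,1]}\bbE_Q\,C_s^{\ell m}(V),
\end{equation}
where $Q$ ranges over probability distributions on $\calD$.

\section{Main results}\label{sec:res}

\subsection{Theoretical results}

For $q\in I$ and $v\in\calD$, define
\[
\bd(q,v)=\big(d(q\|\Lambda_\ell(v))\big)_{\ell\in\calM},\qquad
D_{m\ell}(v)=d(\Lambda_m(v)\|\Lambda_\ell(v)),\qquad
\bD_m(v)=\big(D_{m\ell}(v)\big)_{\ell\in\calM}.
\]
The vector $\bd(q,v)$ is the rate at which evidence builds up against each hypothesis when displacement $v$ produces the count rate $q$. For continuous $f:\mathbb R^M\to\mathbb R$ and $\tau\in[0,1]$, set
\begin{equation}\label{eq:W}
T_hf(x)=\max_{v\in\calD}\min_{q\in I}f\big(x+h\,\bd(q,v)\big),\qquad
W(\tau,x)=\lim_{k\to\infty}T_{\tau/k}^k\,g(x).
\end{equation}
The limit exists by Lemma~\ref{lem:W}. One can read $W(\tau,x)$ as the exponent that can still be secured with evidence $x$, remaining time $\tau$ and no energy limit. Put $\beta_\infty=W(1,0)$.

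A \emph{schedule} is a measurable family $(Q_t)_{t\in[0,1]}$ of distributions on $\calD$. Its energy is $\int_0^1\bbE_{Q_t}|V|^2dt$, and its typical trajectory under hypothesis $m$ is $X_m(t)=\int_0^t\bbE_{Q_u}\bD_m(V)\,du$. Define
\begin{equation}\label{eq:B}
B_m(\rho)=\sup_{\substack{\text{schedules of}\\ \text{energy}\,\le\,\rho}}\ \min_{t\in[0,1]}W\big(1-t,X_m(t)\big),\qquad
B(\rho)=\min_{m\in\calM}B_m(\rho).
\end{equation}

\begin{theorem}\label{thm:main}
For every constellation and all $r,R,\rho\in(0,\infty)$,
\[
\bCC(\rho)=B(\rho).
\]
Moreover, there is a constant $c>0$, depending only on the constellation, $r$, $R$ and $\rho$, such that whenever $\eps=\alpha^{-2/5}+N^{-1/2}+K^{-1}$ is at most $1/c$,
\begin{equation}\label{eq:two}
e^{-\alpha^2(B(\rho)+c\eps)}\le P^\star_{\mathrm e}(\alpha,N,K)\le e^{-\alpha^2(B(\rho)-c\eps)}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

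By~\eqref{eq:two}, the order of the limits does not matter, so arbitrarily fast feedback gives the same exponent. The formula is variational, but it can be approximated to any accuracy. By Lemmas~\ref{lem:W} and~\ref{lem:sched}, $B_m(\rho)$ is within $O(J^{-1/2})$ of the maximum of
$\min_{0\le j\le J}T_{1/J}^{J-j}g\big(J^{-1}\sum_{i\le j}\bD_m(v_i)\big)$ over $v_1,\dots,v_J\in\calD$ with $\sum_i|v_i|^2\le J\rho$.

We next solve~\eqref{eq:B}. The following quantity is an evidence per unit energy, in the spirit of capacity per unit cost~\cite{verdu}:
\[
\kappa=\min_m\kappa_m,\qquad
\kappa_m=\sup_{Q:\ \bbE_Q|V|^2>0}\ \frac{\min_{\ell\ne m}\bbE_QD_{m\ell}(V)}{\bbE_Q|V|^2}.
\]
For $M=2$, let $\hat c$ be the least concave majorant on $[0,1]$ of $c(s)=\max_{v\in\calD}C_s^{10}(v)$. Let $D^\star=\max_{v\in\calD}D_{01}(v)$ and
\[
\psi(y)=\min\{\bbE_Q|V|^2:\ \bbE_QD_{01}(V)=y\},\qquad 0\le y\le D^\star.
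\]
For $0<\beta\le\max_sc(s)$, let $s_\beta$ be the largest solution of $\hat c(s)=\beta$, and put
\[
y_\beta(t)=\min_{s_\beta\le s\le1}\frac{\beta-(1-t)\hat c(s)}{s},\qquad 0\le t\le 1.
\]

\begin{proposition}\label{prop:bin}
Let $M=2$. Then $\beta_\infty=\max_sc(s)$ and
\begin{equation}\label{eq:bin}
\bCC(\rho)=\sup\Big\{\beta\in(0,\beta_\infty]:\ \int_0^1\psi\big(y_\beta'(t)\big)\,dt\le\rho\Big\}.
\end{equation}
For BPSK with $R=1$, the following also hold.
\begin{enumerate}
\item[(a)] If $\RSN\ge20$, then $\bCC(\rho)=\min\{\kappa\rho,\beta_\infty\}$ for all $\rho>0$, with
\[
\kappa=\max_{0<v\le1}\frac{d\big((1+v)^2+r\,\|\,(1-v)^2+r\big)}{v^2},\qquad
\beta_\infty=d\Big(\frac4{\log(1+4/r)}\,\Big\|\,r\Big).
\]
In contrast, $\bOL(\rho)<\beta_\infty$ for every $\rho<1$.
\item[(b)] If $\RSN$ is small enough, there is a $\rho$ for which $\bCC(\rho)$ is strictly smaller than both $\beta_\infty$ and the relative entropy bound $\max\{\bbE_QD_{01}(V):\bbE_Q|V|^2\le\rho\}$.
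\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:bin}.\end{proof}

Part (b) shows that $\bCC$ is not in general the minimum of a fixed-length exponent and a sequential exponent.

\begin{proposition}\label{prop:gen}
For every constellation, the following hold.
\begin{enumerate}
\item[(a)] $\bCC(\rho)\le\min\{\kappa\rho,\beta_\infty\}$. Also $\bCC(\rho)=\beta_\infty$ for $\rho\ge R^2$, and $\bCC(\rho)/\rho\to\kappa$ as $\rho\to0$. If $\kappa>64$, then $\bCC(\rho)=\kappa\rho$ for all $\rho\le\beta_\infty/(\kappa+4\beta_\infty)$.
\item[(b)] $\bCC(\rho)>\bOL(\rho)$ whenever $\bOL(\rho)<\beta_\infty$, and in particular whenever $\bOL(\rho)<\bOL(R^2)$.
\item[(c)] Fix $R\ge1$ and let $\Gamma=\max_m\sum_{\ell\ne m}|\omega_\ell-\omega_m|^{-2}$. As $\RSN\to\infty$, we have $\kappa\sim\Gamma^{-1}\log\RSN$ and $\beta_\infty\to\dmin^2$. Uniformly in $\rho>0$,
\[
\bCC(\rho)=(1+o(1))\min\Big\{\frac{\rho\log\RSN}{\Gamma},\ \dmin^2\Big\},\qquad\text{whereas}\qquad\bOL(\rho)\le4\rho.
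\]
For equally spaced phases, $\Gamma=(M^2-1)/12$ and $\dmin^2=4\sin^2(\pi/M)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

The Helstrom exponent is $\dmin^2$~\cite{nair}. So for $R\ge1$, feedback approaches the quantum limit with an energy ratio of order $1/\log\RSN$, and its gain over open-loop control is unbounded.

\subsection{Numerical results}

The table evaluates Proposition~\ref{prop:bin}(a) for BPSK with $R=1$, at the two SNR values used in~\cite{lobloch}. The lower bounds on $\kappa$ come from taking $v=1$. The last column is the bound $4\rho$.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$\RSN$ & $\beta_\infty$ & $\kappa$ & least $\rho$ with $\bCC=\beta_\infty$ & $\bCC(0.05)$ & $\bOL(0.05)$\\ \hline
$10^2$ & $\approx2.146$ & $\ge20.03$ & $\le0.108$ & $\ge1.00$ & $\le0.2$\\
$10^6$ & $\approx3.021$ & $\ge56.80$ & $\le0.054$ & $\ge2.84$ & $\le0.2$
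\end{tabular}
\end{center}
An open-loop receiver needs $\rho=1$ to reach $\beta_\infty$. Feedback therefore cuts the required energy by factors of more than $9$ and $18$, respectively.

These are statements about exponents. The remainder in~\eqref{eq:two} has not been optimized, and it is weaker than the constant prefactor in the open-loop bound of~\cite{lobloch}. Note also that~\eqref{eq:energy} limits the \emph{expected} energy. Our receiver may spend more than $\rho$ on rare records, although it always respects the peak limit.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We prove two lemmas, then achievability, then the converse. Put $L=\max_{q,\lambda\in I}d(q\|\lambda)$ and $G=\log(\lambda_+/r)$. On $I\times I$, the function $d$ is $G$-Lipschitz in $q$. Since $r>0$, the maps $\bd$ and $\bD_m$ are Lipschitz in $v$. In this appendix, constants in $O(\cdot)$ depend only on the constellation, $r$, $R$ and $\rho$, and $\eps$ is assumed small in terms of these data.

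The number $T_h^kg(x)$ is the value of a $k$-step game that starts at $x$. In each step the receiver picks $v$, nature replies with $q$, and $h\,\bd(q,v)$ is added to the state. The receiver maximizes the final value of $g$.

\begin{lemma}\label{lem:W}
The limit in~\eqref{eq:W} exists and has the following properties.
\begin{enumerate}
\item[(a)] $T_h^kg(x)\le W(kh,x)\le T_h^kg(x)+L\sqrt{Mh}$ whenever $kh\le1$.
\item[(b)] $W$ is nondecreasing in $\tau$ and $x$, with $W(0,x)=g(x)$, $W(\tau,0)=\tau\beta_\infty$ and
$|W(\tau,x)-W(\tau',x')|\le L|\tau-\tau'|+\|x-x'\|_\infty$.
\item[(c)] For every distribution $Q$ on $\calD$,
\begin{align*}
W(\tau,x)&\ge\min_{\ell\ne m}\max_{s\in[0,1]}\big\{sx_\ell+(1-s)x_m+\tau\,\bbE_QC^{\ell m}_s(V)\big\},\\
W(\tau,x)&\le\min_{\ell\ne m}\max_{s\in[0,1]}\big\{sx_\ell+(1-s)x_m+\tau\max_{v\in\calD}C^{\ell m}_s(v)\big\}.
\end{align*}
\end{enumerate}
\end{lemma}

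\begin{proof}
The operator $T_h$ preserves order and commutes with adding constants. It maps the class of nondecreasing functions that are $1$-Lipschitz for $\|\cdot\|_\infty$ into itself, and $g$ is in this class. For $f$ in the class and $h\ge h'$, we have $0\le T_hf-T_{h'}f\le L(h-h')$.

(a) We show that for every integer $b\ge1$ and $kh\le1$,
\begin{equation}\label{eq:refine}
T_h^kg\le T_{h/b}^{kb}\,g\le T_h^kg+L\sqrt{Mh}.
\end{equation}
For the first inequality, the receiver holds each displacement for $b$ steps. By convexity, replies $q_1,\dots,q_b$ with mean $\bar q$ add at least $h\,\bd(\bar q,v)$ to the state.

For the second, we use the tracking argument of Blackwell~\cite{blackwell} and Krasovskii and Subbotin~\cite{ks}. Let $x_j$ be the state after $jb$ steps of the fine game. Nature keeps an auxiliary point $y_j$, with $y_0=x_0$. Given $x_j$ and $y_j$, put $p=(x_j-y_j)^+$ and $H=\max_v\min_q\langle p,\bd(q,v)\rangle$, and let $v^\star$ attain this maximum. During the next $b$ steps, nature answers each $v$ with a minimizer of $\langle p,\bd(\cdot,v)\rangle$, so that $\langle p,x_{j+1}-x_j\rangle\le hH$. It also sets $y_{j+1}=y_j+h\,\bd(q^\star,v^\star)$, where $q^\star$ minimizes $T_h^{k-j-1}g(y_j+h\,\bd(\cdot,v^\star))$. Then
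\[
\langle p,y_{j+1}-y_j\rangle\ge hH,\qquad T_h^{k-j-1}g(y_{j+1})\le T_h^{k-j}g(y_j).
\]
The vector $\xi=(x_{j+1}-x_j)-(y_{j+1}-y_j)$ satisfies $\langle p,\xi\rangle\le0$ and $\|\xi\|_\infty\le Lh$. Hence
\[
\|(x_{j+1}-y_{j+1})^+\|_2^2\le\|p+\xi\|_2^2\le\|p\|_2^2+ML^2h^2.
\]
Summing over $j$ gives $g(x_k)\le g(y_k)+Lh\sqrt{Mk}\le T_h^kg(x_0)+L\sqrt{Mh}$, which proves~\eqref{eq:refine}.

By~\eqref{eq:refine}, $T^k_{\tau/k}g\le T^{kk'}_{\tau/(kk')}g\le T^{k'}_{\tau/k'}g+L\sqrt{M/k'}$ for all $k,k'$. So the limit exists. Letting $b\to\infty$ in~\eqref{eq:refine} gives (a).

(b) These properties hold for each $T^k_{\tau/k}g$, by the first paragraph and the positive homogeneity of $g$. They pass to the limit.

(c) For the lower bound, the receiver plays a fixed sequence $v_1,\dots,v_k$ whose empirical distribution tends weakly to $Q$. By~\eqref{eq:tilt}, the final state $x'$ satisfies
\[
\max\{x'_\ell,x'_m\}\ge sx_\ell+(1-s)x_m+\frac\tau k\sum_jC_s^{\ell m}(v_j)
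\]
for all $\ell\ne m$ and all $s$. Let $k\to\infty$.

For the upper bound, fix $\ell\ne m$ and let $F(\tau,x)$ be the maximum over $s$ in the statement. It is unchanged if $\max_vC_s^{\ell m}(v)$ is replaced by its least concave majorant $\gamma(s)$. After this replacement, the expression inside $\min_qF(\tau,x+h\,\bd(q,v))$ is convex in $q$ and concave in $s$. The minimax theorem and~\eqref{eq:tilt} give
\[
\min_{q\in I}F(\tau,x+h\,\bd(q,v))=\max_s\{sx_\ell+(1-s)x_m+hC_s^{\ell m}(v)+\tau\gamma(s)\}\le F(\tau+h,x).
\]
Since $g\le F(0,\cdot)$, induction gives $T_h^kg\le F(kh,\cdot)$.
\end{proof}

\begin{lemma}\label{lem:sched}
Fix $m\in\calM$.
\begin{enumerate}
\item[(a)] $|B_m(\rho')-B_m(\rho)|=O(|\rho'-\rho|)$ for $\rho/2\le\rho'\le\rho+1$.
\item[(b)] Let $0<h\le2\eps^2$, $J=\lfloor1/h\rfloor$ and $K\ge1/\eps$. There are $v_1,\dots,v_J\in\calV_K$ with $h\sum_j|v_j|^2\le\rho-\eps$ such that $z_j=h\sum_{i\le j}\bD_m(v_i)$ satisfies $W(1-jh,z_j)\ge B_m(\rho)-O(\eps)$ for $0\le j\le J$.
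\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying all displacements in a schedule by $\theta\in[0,1]$ multiplies its energy by $\theta^2$ and moves $X_m$ uniformly by $O(1-\theta)$. Since $B_m$ is nondecreasing, (a) follows from Lemma~\ref{lem:W}(b).

For (b), take a schedule of energy at most $\rho-c_1\eps$ whose value is within $\eps$ of $B_m(\rho-c_1\eps)$. Draw $V_1,\dots,V_J$ independently, with $V_j\sim h^{-1}\int_{(j-1)h}^{jh}Q_t\,dt$. The $j$th partial sum of the vectors $h(\bD_m(V_i),|V_i|^2)$ has mean given by $X_m(jh)$ and the energy spent up to time $jh$. The total variance is $O(h)$. By Kolmogorov's maximal inequality, some realization keeps all partial sums within $c_2\eps$ of their means, where $c_2$ does not depend on $c_1$. Take $c_1=c_2+1$. Finally, move each point by $O(1/K)$ to a grid point of no larger modulus, and apply (a) and Lemma~\ref{lem:W}(b).
\end{proof}

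From now on, $\eps$ is as in the theorem. Thus $n\ge\eps^{-5}$, $N\ge\eps^{-2}$ and $K\ge\eps^{-1}$.

\subsection*{Achievability}

Group the slices into blocks of $b=\lceil N\eps^2\rceil$ slices. Put $h=b/N\in[\eps^2,2\eps^2]$ and $J=\lfloor1/h\rfloor$. The displacement $v_j$ is constant in block $j$. Leftover slices get displacement $0$ and are ignored. Let $S_j$ be the total count in block $j$, let $q_j$ be the point of $I$ nearest to $S_j/(nh)$, and put
\[
x_j=h\sum_{i\le j}\bd(q_i,v_i).
\]

Each equation $\Lambda_\ell(v)=\Lambda_m(v)$ with $\ell\ne m$ defines a line. So for large $K$ there is a point $v^\circ\in\calV_K$ at which the $M$ rates are separated by a positive constant independent of $K$. For each $m$, take the sequence from Lemma~\ref{lem:sched}(b) and replace its first entry by $v^\circ$. Call the result $(v^m_j)$, with partial sums $z^m_j$. It satisfies
\begin{equation}\label{eq:nom}
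h\sum_j|v_j^m|^2\le\rho-\eps+O(\eps^2),\qquad W(1-jh,z_j^m)\ge B(\rho)-O(\eps)\quad(0\le j\le J).
\end{equation}
Choose a constant $c_3$ with $c_3^2\ge2R^2G^2\lambda_+$. The receiver works as follows.
\begin{enumerate}
\item In block $1$ it applies $v^\circ$. It then picks the $\hat m$ whose rate $\Lambda_{\hat m}(v^\circ)$ is nearest to $q_1$.
\item It follows $(v_j^{\hat m})$ until the end of the first block $j$ with $\|x_j-z_j^{\hat m}\|_\infty>c_3\eps$. We call this event an alarm.
\item After an alarm, in each remaining block $j+1$ it applies the grid point nearest to an optimal first move in the game $T_h^{J-j}g(x_j)$.
\item It decides for a hypothesis with the smallest coordinate of $x_J$.
\end{enumerate}

\emph{Energy.} Under $\bbP_m$, we have $\bbE_m|q_j-\Lambda_m(v_j)|^2\le\lambda_+/(nh)\le\lambda_+\eps^3$. Hence $\bbP_m(\hat m\ne m)=O(\eps^3)$. If $\hat m=m$, then until an alarm the receiver coincides with the open-loop sequence $(v^m_j)$. For that sequence,
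\[
\max_j\|x_j-z_j^m\|_\infty\le Gh\sum_{j\le J}|q_j-\Lambda_m(v_j^m)|.
\]
By the Cauchy--Schwarz inequality, the right side has second moment at most $G^2\lambda_+\eps^3$. So the probability that $\hat m=m$ and an alarm occurs is at most $G^2\lambda_+\eps/c_3^2\le\eps/(2R^2)$. No record uses more energy than $R^2$. By~\eqref{eq:nom}, the expected energy is at most $\rho-\eps+\eps/2+O(\eps^2)\le\rho$.

\emph{Error probability.} Consider any record, and let $j$ be the block of the alarm, or $j=J$ if there is none. Then $\|x_j-z_j^{\hat m}\|_\infty\le c_3\eps+Lh$. In step 3, rounding to the grid lowers the value of the game by $O(h/K)$ per block. Lemma~\ref{lem:W}(a,b) and~\eqref{eq:nom} therefore give, on \emph{every} record,
\begin{equation}\label{eq:sure}
g(x_J)\ge T_h^{J-j}g(x_j)-O(1/K)\ge W(1-jh,z_j^{\hat m})-O(\eps)\ge B(\rho)-O(\eps).
\end{equation}
Let $S$ be a count and let $q(S)$ be the point of $I$ nearest to $S/(nh)$. For $\lambda\in I$ we have $(S/(nh)-q(S))\log(q(S)/\lambda)\ge0$, and so
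\[
\Poi(S;nh\lambda)\le e^{-nh\,d(q(S)\|\lambda)}\,\Poi(S;nh\,q(S)).
\]
Also $\sum_S\Poi(S;nh\,q(S))\le3+n\lambda_+$. Indeed, the counts below $nhr$ and those above $nh\lambda_+$ contribute at most $1$ each, and at most $1+n\lambda_+$ counts remain. Every rejected hypothesis has a coordinate of $x_J$ that is at least $g(x_J)$. Summing over the records $(S_1,\dots,S_J)$ and using~\eqref{eq:sure}, we find that the error probability is at most
\[
(3+n\lambda_+)^J\,e^{-n(B(\rho)-O(\eps))}.
\]
Since $J\le\eps^{-2}\le n^{2/5}$, we have $n^{-1}J\log(3+n\lambda_+)=O(n^{-1/5})=O(\eps)$. This proves the upper bound in~\eqref{eq:two}.

\subsection*{Converse}

Fix an admissible policy and a decision rule. Now put $h=1/N$. Choose $m$ with $B_m(\rho)=B(\rho)$, and let
\[
B'=B_m(\rho+\eps)+2Lh=B(\rho)+O(\eps),
\]
where we used Lemma~\ref{lem:sched}(a). For a control sequence $(v_1,\dots,v_N)$, let $\sigma$ be the first $j\in\{0,\dots,N\}$ with
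\[
W\Big(1-jh,\ h\sum_{i\le j}\bD_m(v_i)\Big)\le B',
\]
and let $\sigma=\infty$ if there is no such $j$. A control sequence is a piecewise constant schedule. By~\eqref{eq:B} and Lemma~\ref{lem:W}(b),
\begin{equation}\label{eq:hit}
h\sum_j|v_j|^2\le\rho+\eps\quad\Longrightarrow\quad\sigma<\infty.
\end{equation}

We now let nature imitate hypothesis $m$ up to time $\sigma$ and play the game optimally afterwards. Define $x_0=0$ and $x_j=x_{j-1}+h\,\bd(q_j,v_j)$. Here $q_j=\Lambda_m(v_j)$ for $j\le\sigma$, and for $j>\sigma$ the rate $q_j$ is a fixed minimizer of $T_h^{N-j}g(x_{j-1}+h\,\bd(\cdot,v_j))$ over $I$. Each $q_j$ is a function of $v_1,\dots,v_j$. If $\sigma<\infty$, Lemma~\ref{lem:W}(a) gives
\begin{equation}\label{eq:trap}
g(x_N)\le T_h^{N-\sigma}g(x_\sigma)\le W(1-\sigma h,x_\sigma)\le B'.
\end{equation}

Let $\tilde\bbP$ be the law of the record when the given policy is run and $Y_j$ is drawn from $\Poi(nhq_j)$. The laws $\tilde\bbP$ and $\bbP_m$ give the same mass to each record with $\sigma=\infty$. By~\eqref{eq:hit}, \eqref{eq:energy} and Markov's inequality,
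\[
\tilde\bbP(\sigma<\infty)=\bbP_m(\sigma<\infty)\ge\frac{\eps}{\rho+\eps}.
\]
The policy kernels cancel in likelihood ratios. Hence, for every $\ell\in\calM$,
\[
\log\frac{d\tilde\bbP}{d\bbP_\ell}=n\,x_{N,\ell}+Z_\ell,\qquad
Z_\ell=\sum_{j=1}^N(Y_j-nhq_j)\log\frac{q_j}{\Lambda_\ell(V_j)}.
\]
Under $\tilde\bbP$, the summands of $Z_\ell$ are martingale differences, so its second moment is at most $n\lambda_+G^2$. Thus $\tilde\bbP(\max_\ell Z_\ell>n\eps)\le M\lambda_+G^2\eps^3$. The event $A=\{\sigma<\infty,\ \max_\ell Z_\ell\le n\eps\}$ therefore has $\tilde\bbP(A)\ge\eps/(2\rho+2)$.

By~\eqref{eq:trap}, each record in $A$ has at least two hypotheses $\ell$ under which its probability is at least $e^{-n(B'+\eps)}$ times its probability under $\tilde\bbP$. The decision rule rejects at least one of them. So the error probability is at least
\[
\frac{\eps}{M(2\rho+2)}\,e^{-n(B'+\eps)}\ge e^{-n(B(\rho)+O(\eps))},
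\]
because $n\ge\eps^{-5}$. This proves the lower bound in~\eqref{eq:two}. Taking limits in~\eqref{eq:two} gives $\bCC(\rho)=B(\rho)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:bin}}\label{app:bin}

We first record a bound valid for every $M$. Concavity in $s$ gives $C_s\le2C_{1/2}$. Also, $\sqrt{\Lambda_m(v)}$ is the Euclidean norm of $(v+\omega_m,\sqrt r)$. The triangle inequality then yields
\begin{equation}\label{eq:hell}
C_s^{\ell m}(v)\le2C_{1/2}^{\ell m}(v)=\big(\sqrt{\Lambda_\ell(v)}-\sqrt{\Lambda_m(v)}\big)^2\le\min\{|\omega_\ell-\omega_m|^2,\ 4|v|^2\}.
\end{equation}

Now let $M=2$. The reflection of the plane that swaps $\omega_0$ and $\omega_1$ preserves $\calD$ and swaps the two rates. Hence $B_0=B_1$, $c(s)=c(1-s)$ and $\kappa=\sup_{v\ne0}D_{01}(v)/|v|^2$. Lemma~\ref{lem:W}(c), with $Q$ a point mass, gives
\begin{equation}\label{eq:Wbin}
W(\tau,(0,y))=\max_s\{sy+\tau c(s)\}=\max_s\{sy+\tau\hat c(s)\}.
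\end{equation}
In particular $\beta_\infty=\max_sc(s)$. Taking $q=\Lambda_0(v)$ in~\eqref{eq:tilt} and using symmetry gives $\hat c(s)\le D^\star\min\{s,1-s\}$. The function $\psi$ is convex and lower semicontinuous, hence continuous. It is nonnegative with $\psi(0)=0$, hence nondecreasing.

\textbf{Claim 1:} For $0<\beta\le\beta_\infty$, the least energy of a schedule with $\min_tW(1-t,X_0(t))\ge\beta$ is $\int_0^1\psi(y'_\beta(t))\,dt$. By Theorem~\ref{thm:main}, this implies~\eqref{eq:bin}.

\textbf{Proof 1:} The function $y_\beta$ is a minimum of affine functions, so it is concave. It satisfies $y_\beta(0)=0$ and $y_\beta(1)=\beta$. Since $\hat c(s)/s$ is nonincreasing, its slopes lie in $[0,\beta/s_\beta]\subset[0,D^\star]$. Choose $Q_t$ measurably to attain $\psi(y'_\beta(t))$. Then $X_0(t)=(0,y_\beta(t))$, and~\eqref{eq:Wbin} shows that $W(1-t,X_0(t))\ge\beta$ for all $t$.

Conversely, take any schedule with this property and write $X_0(t)=(0,y(t))$. Its energy is at least $\int\psi(y')$. Rearranging $y'$ in decreasing order preserves this integral and can only increase $y$. So we may assume that $y$ is concave. By~\eqref{eq:Wbin}, for each $u\in[0,1]$ the set
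\[
S_u=\{s\in[0,1]:\ sy(u)+(1-u)\hat c(s)\ge\beta\}
\]
is a nonempty interval.

Suppose that $y(t)<y_\beta(t)$ for some $t$, necessarily positive. Then $S_t\subset[0,s_\beta)$ and $y(t)<t\beta/s_\beta$. By concavity, $y(u)<u\beta/s_\beta$ for all $u\in[t,1]$, which means that $s_\beta\notin S_u$. Hence the two closed sets
\[
\{u\in[t,1]:S_u\cap[0,s_\beta]\ne\emptyset\},\qquad\{u\in[t,1]:S_u\cap[s_\beta,1]\ne\emptyset\}
\]
are disjoint and cover $[t,1]$. The first contains $t$. The second contains $1$, because the nonempty set $S_1=\{s:sy(1)\ge\beta\}$ contains $s=1$. This contradicts connectedness, so $y\ge y_\beta$.

For concave $y$ with $y(0)=0$, we have $\int_0^1(y'-a)^+=\max_t\{y(t)-at\}$. Therefore $\int(y'-a)^+\ge\int(y_\beta'-a)^+$ for all $a\ge0$. Since $\psi$ is a uniform limit of nonnegative combinations of the functions $(\,\cdot-a)^+$ with $a\ge0$, it follows that $\int\psi(y')\ge\int\psi(y'_\beta)$.

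\textbf{Claim 2:} Part (a) holds.

\textbf{Proof 2:} Take $\omega_0=1$, $\omega_1=-1$ and $R=1$. Differentiation shows that $d(\lambda+u\|\lambda'+u)$ and $C_s(\lambda+u\|\lambda'+u)$ are nonincreasing in $u\ge0$. So replacing $v$ by its real part lowers neither divergence, and it saves energy if $v$ is not real. For real $v$ and $0<s<1$, the value $C_s^{10}(v)$ strictly increases as $v$ moves from $0$ to $\pm1$, since the two rates move apart. Thus $\beta_\infty=\max_sC_s(r\|4+r)$, and setting the derivative in $s$ to zero gives the stated value. Moreover, $C_s^{10}(v)=\beta_\infty$ forces $|v|=1$. The supremum in~\eqref{eq:OL} is attained, by weak compactness, so $\bOL(\rho)<\beta_\infty$ for $\rho<1$.

Since $d(\lambda\|\lambda')>d(\lambda'\|\lambda)$ for $\lambda>\lambda'$, we have $\kappa=\sup_{0<v\le1}k_r(v)$, where $k_r(v)=D_{01}(v)/v^2$. For $0<v<1$,
\[
k_r(v)\le k_0(v)=\frac{4(1+v)^2\operatorname{artanh}v-4v}{v^2}.
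\]
The power series of $k_0$ has nonnegative coefficients, and $k_0(0.56)<12.6$. For $r\le1/20$, we have $k_r(1)\ge4.05\log81-4>13$. So $\kappa$ is attained at some $v_{\mathrm e}\ge0.56$, and $D_{01}(v_{\mathrm e})\ge13\cdot0.56^2>4$. Mixing $v_{\mathrm e}$ with $0$ shows that $\psi(y)=y/\kappa$ on $[0,4]$.

By symmetry, $c$ has a maximizer $s^\star\ge1/2$, and $s_\beta\ge s^\star$. Since $C_s/s$ is nonincreasing in $s$, \eqref{eq:hell} gives
\[
\beta/s_\beta\le c(s^\star)/s^\star\le2c(1/2)\le4.
\]
So all slopes of $y_\beta$ lie in $[0,4]$. The integral in~\eqref{eq:bin} therefore equals $y_\beta(1)/\kappa=\beta/\kappa$.

\textbf{Claim 3:} Part (b) holds.

\textbf{Proof 3:} As $r\to\infty$, Taylor expansion gives $\beta_\infty=(2+o(1))/r$ and, uniformly in $0<v\le1$,
\[
k_r(v)=\frac8r\Big[1+\frac{2v/3-1-v^2}{r}+O(r^{-2})\Big].
\]
So for large $r$ the supremum $\kappa$ is attained. Every maximizer is $1/3+o(1)$ and has $D_{01}=(8/9+o(1))/r<\beta_\infty$. It follows that $\psi(y)=y/\kappa$ near $0$, while $\psi(\beta_\infty)>\beta_\infty/\kappa$. By convexity, $\psi(y)/y$ is strictly increasing for $y\ge\beta_\infty$. Take $\rho=\psi(\beta_\infty)$. The relative entropy bound is then at least $\beta_\infty$.

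Put $\theta=1-\beta/D^\star$. Since $\hat c(s)\le(1-s)D^\star$, we have $y_\beta(t)=\beta$ for $t\ge\theta$. Jensen's inequality gives $\int\psi(y'_\beta)\ge\theta\,\psi(\beta/\theta)$, where $\beta/\theta\le D^\star$ because $\beta\le D^\star/2$. This lower bound is continuous in $\beta$ and exceeds $\rho$ at $\beta=\beta_\infty$. So~\eqref{eq:bin} gives $\bCC(\rho)<\beta_\infty$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:gen}}\label{app:gen}

A small displacement at which all rates are distinct shows that $\kappa>0$ and $\bOL(\rho)>0$. Lemma~\ref{lem:W}(c) gives $\beta_\infty\ge\bOL(R^2)$. Since $|\Lambda_m(v)-\Lambda_\ell(v)|\le4|v|$,
\begin{equation}\label{eq:chi}
D_{m\ell}(v)\le16|v|^2/\Lambda_\ell(v).
\end{equation}
In particular $\kappa<\infty$. The $m$th coordinate of $X_m(t)$ is zero, so $g(X_m(t))$ is the least of its other coordinates.

\textbf{Claim 1:} Part (a) holds.

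\textbf{Proof 1:} Taking $t=0$ and $t=1$ in~\eqref{eq:B} gives $B_m(\rho)\le\beta_\infty$ and $B_m(\rho)\le\kappa_m\rho$. If $\rho\ge R^2$, every schedule is allowed. Let the receiver play the game $T^k_{1/k}g(0)$ optimally against the replies $q=\Lambda_m(v)$. By Lemma~\ref{lem:W}(a,b), the resulting schedule has value at least $T^k_{1/k}g(0)-2L/k$, which tends to $\beta_\infty$.

Next, let $\kappa',a>0$. Suppose that for each $m$ there is a distribution $Q^m$ with
\[
a_m:=\min_{\ell\ne m}\bbE_{Q^m}D_{m\ell}(V)\ge\max\{\kappa'\,\bbE_{Q^m}|V|^2,\ a\}.
\]
We show that
\begin{equation}\label{eq:lower}
\bCC(\rho)\ge\beta:=\min\Big\{\kappa'\rho,\ \frac{a\beta_\infty}{a+\beta_\infty}\Big\}.
\end{equation}
Use $Q^m$ until time $\tau=\beta/a_m<1$, and displacement $0$ afterwards. The energy is at most $\beta/\kappa'\le\rho$. For $t\le\tau$, we have $W(1-t,X_m(t))\ge(1-\beta/a)\beta_\infty\ge\beta$. For $t\ge\tau$, we have $W(1-t,X_m(t))\ge g(X_m(\tau))=\beta$. This proves~\eqref{eq:lower}. Every $\kappa'<\kappa$ is allowed for some $a>0$, so $\bCC(\rho)/\rho\to\kappa$ as $\rho\to0$.

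Suppose that $\kappa>64$. By~\eqref{eq:chi}, $D_{m\ell}(v)\le64|v|^2$ for $|v|\le1/2$, so $R>1/2$. Let $\kappa_m^\circ$ be defined like $\kappa_m$, but with $Q$ supported on $\{1/2\le|v|\le R\}$. This supremum is attained, by compactness. Splitting any $Q$ at $|v|=1/2$ shows that $\kappa_m\le\max\{64,\kappa_m^\circ\}$, and hence $\kappa_m=\kappa_m^\circ$. So~\eqref{eq:lower} applies with $\kappa'=\kappa$ and $a=\kappa/4$:
\begin{equation}\label{eq:sand}
\min\Big\{\kappa\rho,\ \frac{\kappa}{\kappa+4\beta_\infty}\,\beta_\infty\Big\}\le\bCC(\rho)\le\min\{\kappa\rho,\beta_\infty\}.
\end{equation}
This gives the last assertion of (a).

\textbf{Claim 2:} Part (b) holds.

\textbf{Proof 2:} Write $\beta=\bOL(\rho)$ and let $Q$ attain~\eqref{eq:OL}. For each pair $k<\ell$, choose a maximizer $s=s_{k\ell}$ of $\bbE_QC_s^{k\ell}(V)$. The maximum is at least $\beta>0$, so $0<s<1$. Fix $m$, and put
\[
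a_{k\ell}=s\,\bbE_QD_{mk}(V)+(1-s)\,\bbE_QD_{m\ell}(V).
\]
If $m\in\{k,\ell\}$, then~\eqref{eq:tilt} with $q=\Lambda_m(V)$ gives $a_{k\ell}>\beta$. The inequality is strict because $\Lambda_k(V)\ne\Lambda_\ell(V)$ with positive probability. Since $D_{mm}=0$, it follows that $\bbE_QD_{m\ell}(V)>\beta$ for every $\ell\ne m$. So $a_{k\ell}>\beta$ also when $m\notin\{k,\ell\}$.

Let $a=\min_{k<\ell}a_{k\ell}>\beta$, and use the constant schedule $Q_t=Q$. Lemma~\ref{lem:W}(b,c) gives
\[
W(1-t,X_m(t))\ge\max\{(1-t)\beta_\infty,\ ta+(1-t)\beta\}.
\]
If $\beta<\beta_\infty$, the right side is continuous and exceeds $\beta$ at every $t\in[0,1]$. Hence $B_m(\rho)>\beta$ for every $m$.

\textbf{Claim 3:} Part (c) holds.

\textbf{Proof 3:} The bound $\bOL(\rho)\le4\rho$ follows from~\eqref{eq:OL} and~\eqref{eq:hell}. Fix $R\ge1$ and let $r\to0$, with $r\le1$. Put $\Gamma_m=\sum_{\ell\ne m}|\omega_\ell-\omega_m|^{-2}$.

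We first estimate $\kappa_m$. Let $Q$ give mass $|\omega_\ell-\omega_m|^{-2}/\Gamma_m$ to the point $-\omega_\ell$, for each $\ell\ne m$. Its energy is $1$, and $D_{m\ell}(-\omega_\ell)=|\omega_\ell-\omega_m|^2\log(1/r)+O(1)$. Thus $\kappa_m\ge\Gamma_m^{-1}\log(1/r)-O(1)$.

For the reverse inequality, fix $0<\theta<\dmin/2$. If $|v+\omega_\ell|\ge\theta$, then $D_{m\ell}(v)\le16|v|^2/\theta^2$ by~\eqref{eq:chi}. At most one $\ell$ has $|v+\omega_\ell|<\theta$. For that $\ell$, we have $|v|\ge1-\theta$ and $D_{m\ell}(v)\le(|\omega_\ell-\omega_m|+\theta)^2\log(1/r)+O(1)$. So for all $v\in\calD$,
\[
\sum_{\ell\ne m}\frac{D_{m\ell}(v)}{|\omega_\ell-\omega_m|^2}\le\Big[\Big(\frac{1+\theta/\dmin}{1-\theta}\Big)^2\log\frac1r+O_\theta(1)\Big]|v|^2.
\]
Taking expectations shows that $\Gamma_m\kappa_m$ is at most the bracket. Letting $r\to0$ and then $\theta\to0$ gives $\kappa\sim\Gamma^{-1}\log(1/r)$.

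We now estimate $\beta_\infty$. Lemma~\ref{lem:W}(c) and~\eqref{eq:hell} give $\beta_\infty\le\dmin^2\le4$. For a lower bound we adapt sequential nulling~\cite{bondurant,nair} to the game with $1/h$ steps that starts at $0$. As long as some coordinate of the state is below $4$, the receiver plays $v=-\omega_k$, where $k$ is the smallest index of such a coordinate. Fix $s\in(0,1)$. In such a step, for every $\ell\ne k$ and every reply $q$, \eqref{eq:tilt} gives
\[
s\,d(q\|\Lambda_k(v))+(1-s)\,d(q\|\Lambda_\ell(v))\ge C_s(r\|\Lambda_\ell(v))\ge(1-s)\dmin^2-5r^s.
\]
Suppose that two coordinates $i<\ell$ of the final state $x$ are below $4$. Then every step nulled an index different from $\ell$. Each coordinate gains at most $4+Lh$ in total during the steps in which it is nulled. Summing the last inequality over the steps, with weight $h$, gives
\[
x_\ell\ge(1-s)\dmin^2-5r^s-sM(4+Lh).
\]
The right side is below $4$, so it is a lower bound on $g(x)$ in all cases. Letting $h\to0$, then $r\to0$, then $s\to0$ proves that $\beta_\infty\to\dmin^2$.

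Finally, $\kappa\to\infty$ and $\beta_\infty\le4$. So~\eqref{eq:sand} applies for small $r$, and the ratio of its two sides tends to $1$ uniformly in $\rho$. For equally spaced phases, the value of $\Gamma$ follows from $\sum_{k=1}^{M-1}\sin^{-2}(\pi k/M)=(M^2-1)/3$. \hfill$\blacksquare$

\end{document}
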